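# Proving Can Be Harder Than Learning: Prover Samples in Statistically Sound Proofs for Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $[N]$ can be learned to any constant accuracy from $O(N)$ samples. Does a party holding about that many samples also have enough to *convince* a verifier whose samples and communication are sublinear? For label-invariant properties it does [Herman and Rothblum, FOCS 2023].

We show that for general properties, under statistical soundness, it does not. For every constant $\eta>0$ we give an explicit property, approximately decidable in uniform $\mathsf{NC}$, for which the following holds at constant proximity. If the verifier draws at most $N^{1-\eta}$ samples, the parties exchange $c$ bits, and the honest prover draws $M$ samples, then
$$c\cdot(M+N)\ \ge\ N^{2-\eta}.$$
The bound allows private coins, any number of rounds and unbounded computation. Thus a polynomial saving for the verifier can force the prover to collect polynomially more data than learning requires.

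The exponent is optimal. For every constant $0<\alpha\le1/5$, every property that is approximately decidable in uniform $\mathsf{NC}$ can be verified at constant proximity with $\widetilde O(N^{1-\alpha})$ verifier samples and communication, and $\widetilde O(N^{1+\alpha})$ prover samples. This upper bound does not restrict the prover's running time.

## 1 Introduction

An analyst draws samples from an unknown distribution $D$ over $[N]$ and concludes that $D$ has some property. With $O(N)$ samples she can learn $D$ to constant accuracy, so this much data supports any conclusion that tolerates a constant error. How much data does she need in order to *prove* her conclusion to someone with far fewer samples?

Chiesa and Gur [CG18] introduced interactive proofs for this setting. Herman and Rothblum [HR22] showed that every label-invariant property can be verified with $\widetilde O(\sqrt N)$ samples and communication. Their analysis lets the honest prover know $D$ exactly. They then remove this assumption by having the prover learn $D$ far more precisely than the property requires, from $\widetilde O(Ns^2)$ samples, where $s$ is the verifier's sample complexity [HR22, Remark 2.3].

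For label-invariant properties the extra precision turned out to be unnecessary, and $\widetilde O(N)$ samples suffice [HR23]. Sublinear verification was later extended to properties decided by bounded-depth circuits [HR24]. In this work we show that, for this wider class, extra precision is unavoidable.

### 1.1 Our Results

In the *$(\varepsilon_c,\varepsilon_f)$-problem* for a property $\mathcal P$, the verifier should accept distributions within statistical distance $\varepsilon_c$ of $\mathcal P$. It should reject those at distance at least $\varepsilon_f$, whatever a computationally unbounded prover does. We call the problem *robustly in $\mathsf{NC}$* if uniform $\mathsf{NC}$ circuits, given an explicit distribution, solve it with a slightly narrower gap (Definition 3.2).

**Theorem 1.1 (Main result).** *For every constant $\eta\in(0,1)$ there is a property whose $(0,1/100)$-problem is robustly in $\mathsf{NC}$, such that the following holds for all large enough powers of two $N$. If a proof system for this problem has at most $N^{1-\eta}$ verifier samples, $c\ge1$ bits of communication and $M$ honest-prover samples, then*
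$$c\,(M+N)\ge N^{2-\eta}.$$

There are two trivial protocols: the verifier learns $D$ alone, or the prover sends a description of $D$. By Theorem 1.1, a prover with $N^{1+o(1)}$ samples cannot improve on their cost by a fixed power of $N$ for all such properties. With more samples it can.

**Theorem 1.2 (A matching protocol).** *Fix constants $0<\alpha\le1/5$ and $0\le\varepsilon_c<\varepsilon_f\le1$. Every $(\varepsilon_c,\varepsilon_f)$-problem that is robustly in $\mathsf{NC}$ has a proof system with $\widetilde O(N^{1-\alpha})$ verifier samples and communication, and $\widetilde O(N^{1+\alpha})$ honest-prover samples.*

Letting $\eta$ tend to zero gives the exact exponent.

**Corollary 1.3.** *Fix $0<\alpha\le1/5$. Consider the exponents $e$ such that every constant-gap problem that is robustly in $\mathsf{NC}$ has a proof system with $N^{1-\alpha+o(1)}$ verifier samples and communication, and $N^{e+o(1)}$ honest-prover samples. The least such exponent is $1+\alpha$.*

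#### 1.1.1 Further Remarks

**A simple hard property.** The lower bound also holds for a pseudorandomness property of labeled data: the examples are uniform over a finite field, and the labels have small correlation with every constant-degree polynomial phase. Membership in this property is decided exactly by uniform $\mathsf{NC}$ circuits.

**Long verifier messages.** Theorem 1.1 remains true if $c$ is replaced by the number of prover bits plus the number of verifier samples. See Theorem 4.1.

**Comparison to prior results.** The protocol of [HR24] has verifier cost $\widetilde O(N^{0.99})$ for $\mathsf{NC}$ properties. The abstract of that paper describes the honest prover's sample complexity as quasi-linear. If this means $N^{1+o(1)}$, it is incompatible with Theorem 1.1, which requires $\Omega(N^{1.01-\eta})$ samples at that cost, for every small $\eta>0$. We compare only with the announced statement, and have not traced the difference to a step of their analysis. Their bounds for the verifier are consistent with ours.

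**Scope.** The hard property depends on $\eta$. Our cheating prover is inefficient, so the lower bound does not apply to computationally sound arguments such as those of [HR25a]. We prove tightness only for $\alpha\le1/5$, and we do not give a polynomial-time honest prover.

### 1.2 Wider Perspective

**The cost of proving.** Earlier work compares the prover's sample complexity with that of *testing*. Herman and Rothblum [HR25b] show that proving is harder than testing for natural properties. Goldreich and Rothblum [GR25] construct properties whose provers need fewer samples than a learner. We know of no earlier lower bound that polynomially exceeds the cost of learning. For proofs of proximity to strings, Kalai and Rothblum [KR15] prove a lower bound on the verifier's cost under a cryptographic assumption. There the honest prover knows the input exactly.

**Sources of the techniques.** Our no-instances are sums of Gaussian vectors with bounded independence, as in Kane's generator for polynomial threshold functions [Kan11]. They also resemble sparse superposition codes [JB12]. Replacing the summands one at a time is Lindeberg's method (see [MOO10]). Controlling all derivatives along the way is inspired by [Kan11, KM22]. The fact that a short message about a noisy observation depends smoothly on the underlying parameter appears, to first order, in [BHO20]. Our contribution is to turn this smoothness into a cheating strategy for an arbitrary interactive protocol.

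Our protocol follows [HR24] in running a proof of proximity [RVW13, RR20] on a description of $D$. It also uses tagged samples and collision counts [HR22], hidden uniform samples [HR23], element splitting [DK16] and hashing in the style of [GS86].

## 2 Technical Overview

### 2.1 The Lower Bound

We use distributions with $n=N/2$ real parameters $\theta_1,\dots,\theta_n$. A prover with $M$ samples sees each parameter through noise of variance about $1/m$, where $m\approx M/N$. The probability $a_\tau(\theta)$ that it produces its part of a transcript $\tau$ is therefore a smooth function of $\theta$. For Gaussian $\theta$, it agrees with a polynomial of degree $k=O(cm)$ up to an error well below $2^{-c}$.

A Gaussian $\theta$ gives a yes-instance. If $k\ll N$, one may hope to cheat by evaluating the same polynomials on a pseudorandom no-instance. The resulting numbers satisfy all the linear identities of a prover strategy, but they can be negative. We show that they can still be rounded to a strategy. Its rejection probability is at most the sum of their *absolute values* over the rejecting transcripts, regardless of the number of rounds.

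Matching moments does not directly control absolute values, and this is the main difficulty. We build the no-instance from $L\gg k$ small independent steps. Instead of following only the value of each polynomial, we follow a weighted vector of all its derivatives. One step changes this vector by a *relative* amount of about $\sqrt{k/L}$. Its norm is therefore almost a constant-degree polynomial in that step, so constant-wise independence within each step suffices.

When $L\ll N$, each step leaves a detectable correlation with a vector from an explicit list of polynomial size. Together these correlations put the distribution at constant distance from the property. A suitable $L$ exists whenever $cm\ll N$.

### 2.2 The Protocol

The prover describes $D$ by a randomized rounding of its probabilities. Many roundings are plausible, so the verifier imposes a hash constraint that uses up almost all their entropy. A short fingerprint then binds the prover to one plausible rounding. Plausibility means high likelihood under the true $D$. The verifier estimates this likelihood from its own samples, together with one label-invariant quantity that it certifies by counting collisions.

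A prover with $M$ samples misjudges the law of the rounding by a divergence of about $N^2/M$. This is the entropy that the fingerprints must cover.

### 2.3 Organization of this Paper

Section 3 fixes the model. Section 4 defines the hard property and derives Theorem 1.1 from a simulation lemma, which is proved in Section 5. Section 6 proves Theorem 1.2.

## 3 Preliminaries

### 3.1 Verifying Distribution Properties

We write $\Delta_{\rm SD}$ for statistical distance.

**Definition 3.1.** In a proof system for the $(\varepsilon_c,\varepsilon_f)$-problem of $\mathcal P$, the verifier and the honest prover draw independent private samples from $D$, at most $s$ and $M$ respectively.

- **Completeness:** if $\Delta_{\rm SD}(D,\mathcal P)\le\varepsilon_c$, the verifier accepts the honest prover with probability at least $2/3$.
- **Soundness:** if $\Delta_{\rm SD}(D,\mathcal P)\ge\varepsilon_f$, it accepts any prover strategy with probability at most $1/3$. The strategy may depend on $D$.

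A transcript is a bit string, each prefix of which determines who speaks next or that the interaction has ended. It has at most $c$ bits, of which at most $c_P$ are the prover's. These bounds hold against every prover, since the verifier can stop and reject.

**Definition 3.2.** The problem is *robustly in $\mathsf{NC}$* if there are constants $\varepsilon_c<\varepsilon_1<\varepsilon_2<\varepsilon_f$ and logspace-uniform $\mathsf{NC}$ circuits with the following behavior. Given a distribution described by $N$ integer weights of $O(\log N)$ bits, they accept if its distance from $\mathcal P$ is at most $\varepsilon_1$, and reject if it is at least $\varepsilon_2$.

### 3.2 Gaussian Space

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, so $|\nabla^rf|^2=\sum_{i_1,\dots,i_r}(\partial_{i_1}\cdots\partial_{i_r}f)^2$. The Hermite polynomials, indexed by multi-indices $\sigma$, are defined by
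$$\exp\big(\langle g,x\rangle-|x|^2/2\big)=\sum_\sigma \mathrm{He}_\sigma(g)\,x^\sigma/\sigma!.\tag{1}$$
They are orthogonal under $\gamma$, with $\mathbb E\,\mathrm{He}_\sigma^2=\sigma!$. Let $f^{=d}$ be the degree-$d$ Hermite component of $f$. We use four standard facts (see [OD14]).

- **(G1)** $\mathbb E|\nabla^rf|^2\le\sum_d d^r\|f^{=d}\|_2^2$.
- **(G2)** The map $f\mapsto\mathbb E_{\xi\sim\gamma}f(\rho\,\cdot+\sqrt{1-\rho^2}\,\xi)$ multiplies $f^{=d}$ by $\rho^d$.
- **(G3)** $\|f^{=d}\|_2\le(p-1)^{-d/2}\|f\|_p$ for $1<p\le2$.
- **(G4)** A polynomial of degree $d$ satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$. By Minkowski's inequality, this extends to polynomials with values in a Hilbert space.

## 4 Main Result

Fix $\eta$, which we may decrease to a rational number. Let $N=2n$ be a power of two. Let $q$ be the least even integer with $q\ge5/\eta$, and set
$$K=4q^3,\qquad L=\lceil n^{1-\eta/2}\rceil .$$
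In Sections 4 and 5, implicit constants may depend on $\eta$.

Identify $[N]$ with $\mathbb F_n\times\{\pm1\}$, and call the first coordinate the *site*. For $\beta\in[-1,1]^n$, let $D_\beta(i,\pm1)=(1\pm\beta_i)/(2n)$.

Let $\mathcal X$ be the set of sign vectors $\chi(i)=(-1)^{\mathrm{Tr}\,p(i)}$, where $p$ ranges over polynomials of degree less than $K$ over $\mathbb F_n$. Then $|\mathcal X|\le n^K$, and a uniformly random $p$ gives $K$-wise independent uniform signs. Define
$$\mathsf{cor}(\beta)^2=\max\Big\{\sum_{\chi\in\mathcal X}w_\chi\frac{\langle\chi,\beta\rangle^2}{n^2}\ :\ w\ge0,\ \ \sum_\chi w_\chi\le L,\ \ \sum_\chi w_\chi\frac{\chi\chi^{\mathsf T}}{n}\preceq I\Big\}.\tag{2}$$
As a maximum of seminorms, $\mathsf{cor}$ is a seminorm. The last constraint gives $\mathsf{cor}(\beta)\le|\beta|/\sqrt n$. Hence, for $\beta,\beta'\in[-1,1]^n$,
$$|\mathsf{cor}(\beta)-\mathsf{cor}(\beta')|^2\le 2\|\beta-\beta'\|_1/n=4\,\Delta_{\rm SD}(D_\beta,D_{\beta'}).\tag{3}$$
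Our two properties are
$$\mathcal P^{\rm bias}=\{D_\beta:\max_{\chi\in\mathcal X}|\langle\chi,\beta\rangle|\le\sqrt n\log_2 n\},\qquad \mathcal P^{\rm cor}=\{D_\beta:\mathsf{cor}(\beta)\le1/5\}.$$
On the first, $\mathsf{cor}^2\le L\log_2^2n/n=o(1)$. So $\mathcal P^{\rm bias}\subseteq\mathcal P^{\rm cor}$ for large $N$.

**Theorem 4.1.** *Let $\mathcal P^{\rm bias}\subseteq\mathcal P\subseteq\mathcal P^{\rm cor}$ and let $N$ be large enough. Consider a proof system for the $(0,1/100)$-problem of $\mathcal P$ with $s\le N^{1-\eta}$. Let $h\ge1$ be an integer with $h\ge\min\{c,\,c_P+s\}$. Then $h(M+N)\ge N^{2-\eta}$.*

Theorem 1.1 follows from this theorem and the next claim.

**Claim 4.2.** *The $(0,1/100)$-problem of $\mathcal P^{\rm cor}$ is robustly in $\mathsf{NC}$.*

*Proof.* Jain and Yao [JY11] give a deterministic $\mathsf{NC}$ algorithm that approximates, within any constant factor above $1$, the value
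$$\max\Big\{\sum_j b_jw_j:\ w\ge0,\ \sum_j w_jA_j\preceq I\Big\},\qquad b_j\ge0,\ A_j\succeq0 .$$
Program (2) has this form and polynomial size, with $A_\chi=(\chi\chi^{\mathsf T}/n)\oplus(1/L)$.

Put $\varepsilon_1=10^{-7}$. Given $D$, let $\beta_i$ be $n(D(i,1)-D(i,-1))$ clipped to $[-1,1]$. Estimate $\mathsf{cor}(\beta)$ to within $\sqrt{\varepsilon_1}$. Accept if the estimate is at most $1/5+3\sqrt{\varepsilon_1}$ and $\Delta_{\rm SD}(D,D_\beta)\le2\varepsilon_1$.

Suppose $D$ is $\varepsilon_1$-close to some $D_{\beta'}\in\mathcal P^{\rm cor}$. Then $\|\beta-\beta'\|_1\le2n\varepsilon_1$, so $D_\beta$ is also $\varepsilon_1$-close to $D_{\beta'}$. By (3), both tests pass.

Conversely, if both tests pass, then $\beta/(1+20\sqrt{\varepsilon_1})$ defines a member of $\mathcal P^{\rm cor}$. Its distance from $D$ is at most $2\varepsilon_1+10\sqrt{\varepsilon_1}<1/200=:\varepsilon_2$. ∎

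### 4.1 Yes-Instances and No-Instances

For $\theta\in\mathbb R^n$, let $D^\theta$ be the law of $(i,\mathrm{sign}(\theta_i+\zeta))$, where $i$ is uniform and $\zeta$ is a standard Gaussian. Thus $D^\theta=D_\beta$ with $\beta_i=\mathbb E_\zeta\,\mathrm{sign}(\theta_i+\zeta)$.

Let $\widetilde\gamma$ be the law of the vector $(\chi(i)\,|\xi_i|)_i$, where $\xi\sim\gamma$ and $\chi$ comes from an independent uniformly random polynomial. Any $K$ coordinates of this vector are independent standard Gaussians. In particular, *every polynomial of degree at most $K$ has the same expectation under $\widetilde\gamma$ and $\gamma$.*

For vectors $g_1,\dots,g_L$, we always write $\theta=(g_1+\dots+g_L)/\sqrt L$.

**Claim 4.3.** *If the $g_j$ are drawn independently from $\gamma$, then $D^\theta\in\mathcal P^{\rm bias}$ with probability $1-o(1)$. If they are drawn independently from $\widetilde\gamma$, then $\Delta_{\rm SD}(D^\theta,\mathcal P^{\rm cor})\ge1/100$ with probability $1-o(1)$.*

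*Proof.* In the first case the $\beta_i$ are independent, centered and bounded by $1$. Apply Hoeffding's inequality and a union bound over $\mathcal X$.

In the second case, let $\chi_j$ be the sign vector of $g_j$, and put
$$Z=\frac1{n\sqrt L}\sum_{j}\langle\chi_j,\beta\rangle .$$
The variables $g_j(i)$ and $\theta_i+\zeta$ are jointly Gaussian with correlation $1/\sqrt{2L}$. So $\mathbb E[\chi_j(i)\beta_i]=\frac2\pi\arcsin\frac1{\sqrt{2L}}$, and $\mathbb EZ\ge\sqrt2/\pi>0.45$. Also, $Z$ is an average over $i$ of pairwise independent terms with second moment at most $1$. Hence $Z\ge0.44$ with probability $1-o(1)$.

Let $X$ be the $n\times L$ matrix with columns $\chi_j$, and let $S=X^{\mathsf T}X/n-I$. Since $\mathrm{tr}\,S^q$ has degree $2q\le K$, its expectation is the same as for a matrix of independent signs. For such a matrix, with probability at least $1-2e^{-u^2}$,
$$\|S\|=O(\max\{\delta,\delta^2\}),\qquad \delta=(\sqrt L+u)/\sqrt n$$
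[Ver18, Theorem 4.6.1]. Thus $\mathbb E\,\mathrm{tr}\,S^q=O(L(L/n)^{q/2})=o(1)$. As $q$ is even, $\|S\|\le0.1$ with probability $1-o(1)$.

On these events, weight $1/1.1$ on each $\chi_j$ is feasible in (2). By Cauchy–Schwarz, $\mathsf{cor}(\beta)^2\ge Z^2/1.1>(2/5)^2$. Inequality (3) now gives distance at least $(1/5)^2/4=1/100$. ∎

### 4.2 Proof of Theorem 4.1

Suppose that $h(M+N)<N^{2-\eta}$. A constant number of sequential repetitions reduces both errors to $0.01$, and increases $s$, $h$ and $M$ by constant factors. By Claim 4.3, for $\theta\sim\gamma$ the verifier rejects the honest prover with probability at most $0.011$.

Lemma 5.1 below then supplies strategies that are rejected with probability at most $0.07$, on average over $g_1,\dots,g_L\sim\widetilde\gamma$. By Claim 4.3 and soundness, this probability is at least $0.99-o(1)$. This is a contradiction. ∎

## 5 Simulating a Prover With Few Samples

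**Lemma 5.1.** *Consider any protocol with $s=O(N^{1-\eta})$ and $h(M+N)=O(N^{2-\eta})$, where $h$ is as in Theorem 4.1. Suppose that on $D^\theta$, with $\theta\sim\gamma$, the verifier rejects the honest prover with probability at most $0.011$.*

*Then, for large $N$, there are prover strategies indexed by $(g_1,\dots,g_L)$ with the following property. When the $g_j$ are drawn independently from $\widetilde\gamma$, the verifier on $D^\theta$ rejects the corresponding strategy with probability at most $0.07$.*

The verifier's *view* consists of its coins, the sites $i_1,\dots,i_s$ of its samples, and their signs. Given the view, the verifier is deterministic. Let $\mathcal R$ be the set of complete transcripts that are consistent with the view and lead to rejection.

The coins and sites are independent of $\theta$. Once they are fixed, at most $2^h$ complete transcripts are possible. Indeed, there are at most $2^c$ in total, and at most $2^{c_P}$ for each of the $2^s$ sign patterns.

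Set
$$m=\lceil6M/n+2\log_2n\rceil,\qquad r_0=2h+14,\qquad k=(m+1)r_0,\qquad \nu^2=\max\{10k,s\}/L .$$
Then $\nu^2=O(N^{-\eta/2}\log N)$. By the choice of $q$,
$$L\nu^q=o(1).\tag{4}$$

### 5.1 The Honest Strategy Is Smooth

We first replace the prover's samples by the single observation $y=\theta+\xi/\sqrt m$, where $\xi\sim\gamma$. From $y_i$ one can generate $m$ independent $\mathcal N(\theta_i,1)$ variables: draw $m$ standard Gaussians, subtract their mean, and add $y_i$ to each.

A prover holding $y$ can therefore draw $M$ uniform sites and supply their signs, unless some site occurs more than $m$ times. By the Chernoff bound this has probability at most $n2^{-m}\le1/n$, and the prover then acts arbitrarily. From now on, this is the honest prover.

For a transcript prefix $\tau$, let $A_\tau(y)$ be the probability that it sends the prover's bits of $\tau$ when it receives the verifier's bits of $\tau$. Put
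$$a_\tau(\theta)=\mathbb E_\xi A_\tau(\theta+\xi/\sqrt m).$$
Given $\theta$ and the view, the rejection probability is $\sum_{\tau\in\mathcal R}a_\tau(\theta)$. Moreover,
$$a_\emptyset=1,\qquad a_{\tau0}+a_{\tau1}=a_\tau\ \text{ at prover turns},\qquad a_{\tau0}=a_{\tau1}=a_\tau\ \text{ at verifier turns}.\tag{5}$$

Let $\widetilde a_\tau=\sum_{d\le k}a_\tau^{=d}$. Let $\mathcal H$ be the space of polynomials of degree at most $k$ on $\mathbb R^n$, with the Hilbert norm
$$\|f\|_{\mathcal H}^2=\sum_{r\ge0}\frac{|\nabla^rf(0)|^2}{(10k)^r}.$$

**Claim 5.2.** *For every $\tau$ there is a function $e_\tau\ge0$, with $\mathbb E_\gamma e_\tau\le5e^{-r_0/2}$, such that for all $\theta$,*
$$\|\widetilde a_\tau(\theta+\cdot)\|_{\mathcal H}\le2a_\tau(\theta)+e_\tau(\theta).$$

*Proof.* We omit $\tau$. By the triangle inequality, it suffices to bound three weighted vectors of derivatives at $\theta$.

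*Derivatives of $a$ of order at most $r_0$.* Put $B(\xi)=A(\theta+\xi/\sqrt m)\in[0,1]$ and $\bar a=\max\{a(\theta),e^{-r_0}\}$. Differentiating the Gaussian density gives $\partial^\sigma a(\theta)=m^{|\sigma|/2}\,\mathbb E[B\,\mathrm{He}_\sigma]$. Therefore
$$|\nabla^ra(\theta)|^2=m^r\,r!\,\|B^{=r}\|_2^2 .$$
For $1\le r\le r_0$, apply (G3) with $p=1+r/r_0$. We have $\|B\|_p\le\bar a^{1/p}\le\bar a^{1-r/r_0}\le e^r\bar a$, and so
$$|\nabla^ra(\theta)|^2\le m^r\,r!\,(r_0/r)^re^{2r}\bar a^2\le(e^2k)^r\bar a^2 .$$
The final bound also holds for $r=0$. Since $\sum_r(e^2/10)^r<4$, this vector has norm at most $2a(\theta)+2e^{-r_0}$.

*Derivatives of $a-\widetilde a$ of order at most $r_0$.* The function $a$ is obtained from a $[0,1]$-valued function by the map in (G2), with $\rho^2=m/(m+1)\le e^{-1/(m+1)}$. Hence
$$\sum_de^{d/(m+1)}\|a^{=d}\|_2^2\le1.$$
For $r\le r_0$, the function $d\mapsto d^re^{-d/(m+1)}$ decreases on $d\ge k$. By (G1), $\mathbb E|\nabla^r(a-\widetilde a)|^2\le k^re^{-r_0}$. So this vector has expected squared norm at most $\frac{10}9e^{-r_0}$.

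*Derivatives of $\widetilde a$ of order above $r_0$.* By (G1), $\mathbb E|\nabla^r\widetilde a|^2\le k^r$. So this vector has expected squared norm at most $\sum_{r>r_0}10^{-r}\le e^{-r_0}$.

Take $e_\tau$ to be $2e^{-r_0}$ plus the norms of the last two vectors. ∎

### 5.2 The Cheating Strategy

Let $\Delta$ be the Laplacian. For $g\in\mathbb R^n$, use (1) to define an operator on $\mathcal H$:
$$U(g)=\exp\Big(\frac{\langle g,\nabla\rangle}{\sqrt L}-\frac{\Delta}{2L}\Big)=\sum_{d\ge0}U_d(g),\qquad U_d(g)=\sum_{|\sigma|=d}\frac{\mathrm{He}_\sigma(g)}{\sigma!\,L^{d/2}}\,\partial^\sigma .$$
Let $\widetilde U(g)=\sum_{d<q}U_d(g)$. All these series are finite on $\mathcal H$. They are differential operators with constant coefficients, so they commute. Both $U(g)$ and $\widetilde U(g)$ fix the constant $1$.

By orthogonality and the definition of the norm, every $f\in\mathcal H$ satisfies
$$\mathbb E_{g\sim\gamma}\|U_d(g)f\|_{\mathcal H}^2=\frac1{d!\,L^d}\sum_{i_1,\dots,i_d}\|\partial_{i_1}\cdots\partial_{i_d}f\|_{\mathcal H}^2\le\frac{(10k)^d}{d!\,L^d}\|f\|_{\mathcal H}^2\le\nu^{2d}\|f\|_{\mathcal H}^2 .\tag{6}$$

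Put $f_\tau=e^{\Delta/2}\widetilde a_\tau$. The untruncated operators give
$$U(g_1)\cdots U(g_L)f_\tau=\widetilde a_\tau(\theta+\cdot).\tag{7}$$
The cheating prover uses the truncated ones:
$$F_\tau=\big(\widetilde U(g_1)\cdots\widetilde U(g_L)f_\tau\big)(0).$$
The map $a_\tau\mapsto F_\tau$ is linear, does not depend on $\tau$, and sends $1$ to $1$. So the real numbers $F_\tau$ satisfy (5).

Write $F^+=\max\{F,0\}$. At a prover turn $\tau$, the cheating prover sends the bit $x$ with probability
$$\frac{F_{\tau x}^+}{F_{\tau0}^++F_{\tau1}^+}.$$
It only reaches prefixes with $F_\tau>0$, and there the denominator is at least $F_\tau$. By induction, the product of its probabilities along any $\tau$ is at most $F^+_\tau$. Since $|f(0)|\le\|f\|_{\mathcal H}$, for each view we obtain
$$\Pr[\text{reject}]\le\min\Big\{1,\ \sum_{\tau\in\mathcal R}\big\|\widetilde U(g_1)\cdots\widetilde U(g_L)f_\tau\big\|_{\mathcal H}\Big\}.\tag{8}$$

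### 5.3 Replacing One Step

Let $G(w)=w/(1+w)$. For $w\ge0$ we have $G(w)\le\min\{1,w\}\le2G(w)$.

**Claim 5.3.** *For any finite family $(v_\tau)$ in $\mathcal H$, define*
$$\Theta(g)=G\Big(\sum_\tau\|U(g)v_\tau\|_{\mathcal H}\Big),\qquad\widetilde\Theta(g)=G\Big(\sum_\tau\|\widetilde U(g)v_\tau\|_{\mathcal H}\Big).$$
*There is a polynomial $Q$ of degree at most $2q^3$ such that*
$$\|\Theta-Q\|_{L^2(\gamma)}=O(\nu^q)\qquad\text{and}\qquad\|\widetilde\Theta-Q\|_{L^2(\widetilde\gamma)}=O(\nu^q).$$
*The implicit constants depend only on $q$.*

*Proof.* Discard the zero vectors. If none remain, take $Q=0$. Otherwise let $w=\sum_\tau\|v_\tau\|_{\mathcal H}$ and $\lambda_\tau=\|v_\tau\|_{\mathcal H}/w$. Write the two sums in the statement as $w(1+\omega(g))$ and $w(1+\widetilde\omega(g))$.

*Approximating the sums.* The function
$$u_\tau(g)=\|\widetilde U(g)v_\tau\|_{\mathcal H}^2\big/\|v_\tau\|_{\mathcal H}^2-1$$
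is a polynomial of degree at most $2q$. Apply (6) and (G4) to $(\widetilde U(g)-I)v_\tau$. This shows that every fixed $L^p(\gamma)$ norm of $u_\tau$ is $O(\nu)$.

Let $T$ be the Taylor polynomial of $\sqrt{1+u}-1$ at zero, of degree $q-1$. Its error is $O(|u|^q)$ for all $u\ge-1$. Define
$$z(g)=\sum_\tau\lambda_\tau T(u_\tau(g)),$$
a polynomial of degree at most $2q^2$. Since $\widetilde\omega=\sum_\tau\lambda_\tau(\sqrt{1+u_\tau}-1)$, Minkowski's inequality gives
$$\|z\|_{2q}=O(\nu),\qquad\|\widetilde\omega-z\|_2=O\Big(\sum_\tau\lambda_\tau\|u_\tau^q\|_2\Big)=O(\nu^q).\tag{9}$$
These bounds hold under both $\gamma$ and $\widetilde\gamma$, because $z^{2q}$ and $u_\tau^{2q}$ have degree at most $K$. Summing (6) over $d\ge q$ also gives
$$\|\omega-\widetilde\omega\|_{L^2(\gamma)}=O(\nu^q).\tag{10}$$

*Applying $G$.* Let $\Gamma(x)=G(w(1+x))$ for $x\ge-1$. It takes values in $[0,1]$. On $|x|\le1/2$, its $d$-th derivative is at most $d!\,2^d$ in absolute value, whatever $w$ is.

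Let $\Gamma_q$ be its Taylor polynomial at zero, of degree $q-1$. For all $x\ge-1$ and all real $x'$,
$$|\Gamma(x)-\Gamma_q(x')|=O(|x-x'|+|x'|^q).\tag{11}$$
If $|x'|$ and $|x-x'|$ are both at most $1/4$, this follows from Taylor's theorem. Otherwise the left side is $O(1+|x'|^q)$, and $|x-x'|+|x'|^q\ge4^{-q}$.

Take $Q=\Gamma_q(z)$ and combine (9), (10) and (11). ∎

### 5.4 Proof of Lemma 5.1

For $0\le j\le L$, define the following experiment. Draw $g_1,\dots,g_j$ from $\widetilde\gamma$ and the other vectors from $\gamma$, all independently. Draw the verifier's view using $D^\theta$. Set
$$H_j=\mathbb E\;G\Big(\sum_{\tau\in\mathcal R}\Big\|\prod_{l\le j}\widetilde U(g_l)\prod_{l>j}U(g_l)\,f_\tau\Big\|_{\mathcal H}\Big).$$

**The two ends.** By (8), the cheating prover is rejected with probability at most $2H_L$.

For $H_0$, use (7) and Claim 5.2. Sum the errors $e_\tau$ over all transcripts that are possible given the coins and sites. This set has size at most $2^h$ and is independent of $\theta$. Thus
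$$H_0\le2(0.011+1/n)+2^h\cdot5e^{-h-7}\le0.03 .$$
By (4), it remains to show that $|H_j-H_{j-1}|=O(\nu^q)$.

**Adjacent experiments.** Fix the coins, the sites, and all vectors except $g=g_j$. Let $\theta'=\sum_{l\ne j}g_l/\sqrt L$. Let $v_\tau$ be the result of applying to $f_\tau$ all the operators except the $j$-th. Since the operators commute, the two experiments involve $U(g)v_\tau$ with $g\sim\gamma$, and $\widetilde U(g)v_\tau$ with $g\sim\widetilde\gamma$.

The set $\mathcal R$ also depends on $g$, through the signs of the samples. We remove this dependence by a change of measure. Put
$$x=\big(g(i_1),\dots,g(i_s)\big)/\sqrt L .$$
The signs are those of $\theta'_{i_l}+\zeta_l$ for $l\le s$, where $\zeta\sim\mathcal N(x,I_s)$. Equivalently, draw $\zeta\sim\mathcal N(0,I_s)$ independently of $g$, and multiply by
$$R=\exp\big(\langle\zeta,x\rangle-|x|^2/2\big).$$
Now $\mathcal R$ depends only on $\zeta$. Let $\Theta_\zeta$, $\widetilde\Theta_\zeta$ and $Q_\zeta$ be given by Claim 5.3 for the family $(v_\tau)_{\tau\in\mathcal R}$. We must compare
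$$\mathbb E_{\zeta,\,g\sim\gamma}[R\,\Theta_\zeta(g)]\qquad\text{and}\qquad\mathbb E_{\zeta,\,g\sim\widetilde\gamma}[R\,\widetilde\Theta_\zeta(g)].\tag{12}$$

By (1), $R=\sum_dR_d$, where $R_d$ is homogeneous of degree $d$ in $x$. The $R_d$ are orthogonal in $\zeta$, with $\mathbb E_\zeta R_d^2=|x|^{2d}/d!$. Let $R_{<q}=\sum_{d<q}R_d$. For every $x$,
$$\mathbb E_\zeta|R-R_{<q}|=O(|x|^q).$$
For $|x|\le1$ this follows from orthogonality. For $|x|>1$ it follows from $\mathbb E_\zeta R=1$ and the triangle inequality.

Under either law, each coordinate of $g$ is a standard Gaussian. Minkowski's inequality then gives $\mathbb E|x|^{2d}=O((s/L)^d)=O(\nu^{2d})$ for each fixed $d$, even if sites repeat. Hence, under either law,
$$\mathbb E|R-R_{<q}|=O(\nu^q),\qquad\mathbb ER_{<q}^2=O(1).$$

Since $\Theta_\zeta$ and $\widetilde\Theta_\zeta$ lie in $[0,1]$, replacing $R$ by $R_{<q}$ changes each term of (12) by $O(\nu^q)$. By Cauchy–Schwarz and Claim 5.3, then replacing $\Theta_\zeta$ and $\widetilde\Theta_\zeta$ by $Q_\zeta$ costs another $O(\nu^q)$.

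For each $\zeta$, the product $R_{<q}Q_\zeta$ is a polynomial in $g$ of degree at most $q+2q^3\le K$. Its expectations under $\gamma$ and $\widetilde\gamma$ are equal. So $|H_j-H_{j-1}|=O(\nu^q)$, and
$$2H_L\le0.06+o(1)\le0.07.\qquad∎$$

## 6 A Protocol With a Near-Optimal Number of Prover Samples

We now prove Theorem 1.2. We use the following proof of proximity, due to Rothblum and Rothblum, which builds on [RVW13].

**Theorem 6.1 ([RR20]).** *Let $\mathcal L$ be a language of pairs $(w,Y)$ in logspace-uniform $\mathsf{NC}$. Here $Y\in\{0,1\}^\ell$, and $w$ has length $\mathrm{poly}(\ell)$ and is known to both parties. For every $1\le d<\ell$ there is a public-coin protocol with $d\cdot\mathrm{polylog}\,\ell$ bits of communication, after which the verifier reads $(\ell/d)\cdot\mathrm{polylog}\,\ell$ bits of $Y$. It has perfect completeness. It accepts with probability at most $1/2$ if no $Y'$ within Hamming distance $d$ of $Y$ has $(w,Y')\in\mathcal L$.*

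**Parameters.** Let $t=N^\alpha$ and $s=\lceil N/t\rceil$. Choose powers of two
$$N'\in[2N,4N),\qquad b\in[N/t^2,\,2N/t^2),\qquad\Lambda=\Theta(\log^CN),$$
where $C$ is a large absolute constant. Put $\lambda=N'\Lambda$ and $E=\Lambda^2b/t$. Since $\alpha\le1/5$, we have $b\ge t^3$.

Below, $\mathsf{pl}$ stands for a factor $O(\log^{C'}N)$ with $C'$ independent of $C$, so $\mathsf{pl}=o(\Lambda)$. "W.h.p." means with probability $1-o(1)$. Inverse-polynomial numerical precision suffices throughout.

### 6.1 Rounding the Probabilities

**Splitting.** The verifier draws $s$ samples and sends them. Each element of $[N]$ is split into equal pieces, one more than its number of occurrences. This turns $D$ into a distribution on $[N+s]\subseteq[N']$. Let $P$ be its equal mixture with the uniform distribution on $[N']$.

Either party can draw a sample of $P$ using one sample of $D$. Conversely, $D(x)$ is the sum of $2P(x')-1/N'$ over the pieces $x'$ of $x$.

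By the Chernoff bound, w.h.p. every $x$ with $D(x)\ge16\ln N/s$ occurs at least $sD(x)/2$ times. We condition on this. Then for all $x$,
$$1/(2N')\le P(x)\le\bar p,$$
where $\bar p=O(t\log N/N)$ is $16\ln N/s$ rounded up to a multiple of $1/\lambda$.

**The prover's estimate.** Let $\epsilon^2=1/(t\Lambda^2)$. From $O(N'\log N/\epsilon^2)=\widetilde O(Nt)$ samples, the honest prover obtains $\widehat P$ such that w.h.p.
$$|\widehat P(x)-P(x)|\le\epsilon P(x)\qquad\text{for all }x.$$
It clips these estimates to $[1/(2N'),\bar p]$. It draws no other samples.

**The rounding law.** A *label* is an element of $\{1/\lambda,2/\lambda,\dots,1\}$. For $p\in[1/\lambda,1]$, define a distribution on labels by
$$W_p(y)=\exp\big(\lambda(p\ln y-y)-\varphi(p)\big),$$
where $\varphi(p)$ is the normalizer. Let $\psi(p,y)=y-p-p\ln(y/p)\ge0$ and $B=(2+\ln\lambda)^2$.

**Claim 6.2.** *For $p,p'\in[1/\lambda,1]$:*

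1. $\lambda\psi(p,y)\le\ln(1/W_p(y))+1$.
2. $|\varphi(p)|\le B\lambda p$, $\ |\varphi'(p)|\le B\lambda$, *and* $\ 0\le\varphi''(p)\le B\lambda/p$.
3. $\mathrm{KL}(W_{p'}\|W_p)=\varphi(p)-\varphi(p')-\varphi'(p')(p-p')\le B\lambda(p-p')^2/p'$.

*Proof.* We have $W_p(y)=e^{-\lambda\psi(p,y)}/Z$ and $\varphi(p)=\lambda(p\ln p-p)+\ln Z$. Rounding $p$ up gives a label with $\lambda\psi\le1$, so $1/e\le Z\le\lambda$. This gives item 1 and the bound on $\varphi$.

For $y\sim W_p$, we have $\varphi'=\lambda\,\mathbb E\ln y$ and $\varphi''=\lambda^2\,\mathrm{Var}(\ln y)$. Put $u=\ln(y/p)$, so that $|u|\le\ln\lambda$. Then
$$\psi=p(e^u-1-u)\ge pu^2/(2+|u|).$$
Item 1 gives $\lambda\,\mathbb E\psi\le1+\ln\lambda$, because $W_p$ has entropy at most $\ln\lambda$. Hence $\mathbb Eu^2\le B/(\lambda p)$, and item 2 follows.

The identity in item 3 is a direct calculation. Integrating the bound on $\varphi''$ twice bounds it by $B\lambda(p\ln(p/p')-p+p')\le B\lambda(p-p')^2/p'$. ∎

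### 6.2 Certifying the Normalizer

The verifier needs an upper bound on the label-invariant quantity $\Phi=\sum_x\varphi(P(x))$. For a number $u$, define the quadratic
$$J_u(p)=\varphi(u)+\varphi'(u)(p-u)+2B\lambda(p-u)^2/u=:J_0(u)+J_1(u)\,p+J_2(u)\,p^2 .$$
Its coefficients satisfy $|J_0(u)|\le4B\lambda u$ and $J_2(u)=2B\lambda/u$.

The verifier draws $x_1,\dots,x_s\sim P$ and sends them. It privately records bits $e_j$ indicating which samples came from the uniform half of the mixture. The prover returns tags $u_j\in[1/(2N'),\bar p]$; the honest tags are $\widehat P(x_j)$. The verifier then draws $s$ fresh samples, lets $n_j$ count those equal to $x_j$, and computes
$$\widehat\Phi=\frac1s\sum_j\Big(2N'e_jJ_0(u_j)+J_1(u_j)+\frac{n_j}sJ_2(u_j)\Big).$$

**Claim 6.3.** *Against any prover, w.h.p. $\widehat\Phi\ge\Phi-\lambda/t$. With the honest prover, w.h.p. also $\widehat\Phi\le\Phi+2\lambda/t$.*

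*Proof.* Write $p_j=P(x_j)$. The average $\Phi_0=\frac1s\sum_j\varphi(p_j)/p_j$ has mean $\Phi$ and variance at most $B^2\lambda^2/s$. So w.h.p. $|\Phi_0-\Phi|\le\lambda/(2t)$. Also, w.h.p. no element occurs more than $\log^2N$ times among the $x_j$.

Fix such a sample and fix the tags. Put
$$\delta=\frac1s\sum_j\frac{(p_j-u_j)^2}{p_ju_j}=\frac1s\sum_j\Big(\frac{p_j}{u_j}+\frac{u_j}{p_j}\Big)-2 .$$
The $e_j$ are conditionally independent, with means $1/(2N'p_j)$. So the conditional mean of $\widehat\Phi$ is $\frac1s\sum_jJ_{u_j}(p_j)/p_j$. By Claim 6.2(3), it lies in $[\Phi_0+B\lambda\delta,\ \Phi_0+2B\lambda\delta]$.

The bits $e_j$ contribute variance at most
$$\frac{2N'}{s^2}\sum_j\frac{J_0(u_j)^2}{p_j}\le\frac{32B^2\lambda^2N'\bar p}{s}\,(2+\delta).$$
Each fresh sample $x$ adds $s^{-2}\sum_{j:x_j=x}J_2(u_j)$ to $\widehat\Phi$. This quantity is nonnegative, is at most $\mathsf{pl}\cdot\lambda N/s^2$, and has mean at most $2B\lambda(2+\delta)/s$. The total conditional variance is therefore at most
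$$\mathsf{pl}\cdot\lambda^2(2+\delta)N/s^2=o\big(\lambda^2(2+\delta)/t^2\big).$$

By Chebyshev's inequality, w.h.p. $\widehat\Phi$ is within $\lambda(2+\delta)/(4t)$ of its conditional mean. Thus
$$\Phi-\lambda/t\le\widehat\Phi\le\Phi+\lambda/t+3B\lambda\delta.$$
For honest tags, $\delta\le2\epsilon^2$, which completes the proof. ∎

### 6.3 The Full Protocol

There are $\lambda$ *positions*, divided into *blocks* of size $b$. A $b$-wise independent map $\pi:[\lambda]\to[N']$ assigns an element to each position. From now on, $p_j=P(\pi(j))$.

The *cost* of a labeling $z$ of a block $I$ is its negative log-likelihood:
$$\mathrm{cost}_I(z)=\sum_{j\in I}\ln\frac1{W_{p_j}(z_j)}=\sum_{j\in I}\varphi(p_j)+\lambda\sum_{j\in I}z_j+\lambda\sum_{j\in I}p_j\ln\frac1{z_j}.\tag{13}$$
The verifier's estimate $\widehat{\mathrm{cost}}_I(z)$ replaces the first sum on the right by $b\widehat\Phi/N'$. In the last sum, it replaces $p_j$ by the empirical frequency of $\pi(j)$ among $s$ fresh samples from $P$.

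A labeling $Y$ of all positions defines the vector
$$P_Y(x)=\Lambda^{-1}\sum_{j:\pi(j)=x}\min\{Y_j,\bar p\}.$$
Apply to $P_Y$ the formula that recovers $D$ from $P$, set negative entries to zero, and normalize. Call the result $D_Y$.

Let $\mathcal L$ consist of the labelings for which $D_Y$ is defined and is accepted by the circuit of Definition 3.2. Its explicit input consists of the parameters, the splitting and $\pi$. This language is in logspace-uniform $\mathsf{NC}$.

> **The protocol.**
>
> 1. Split the domain and compute $\widehat\Phi$, as above.
> 2. The prover sends an integer $0\le F\le b\log_2\lambda$.
> 3. The verifier sends $\pi$ and two pairwise independent hash functions $h_1,h_2$ on block labelings. They have $F$ and $\lceil20E\rceil$ output bits respectively.
> 4. The prover chooses a labeling $Y$ with $h_1(Y_I)=0$ for every block $I$. It sends all the fingerprints $h_2(Y_I)$.
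> 5. The parties run Theorem 6.1 twice for $\mathcal L$, with $d=s$. The verifier rejects if either run rejects.
> 6. To answer a query, the prover sends the labeling $z$ of the whole block $I$ containing it. The verifier checks that $h_1(z)=0$ and that $z$ matches the fingerprint.
> 7. The verifier draws the fresh samples. It accepts if every opened block has $\widehat{\mathrm{cost}}_I(z)\le F\ln2+2E$.

The maps in Step 3 take $\widetilde O(b)$ bits. The fingerprints take $O(\lambda E/b)=\widetilde O(N/t)$ bits. There are $\widetilde O(t)$ queries, so the openings take $\widetilde O(tb)=\widetilde O(N/t)$ bits. Steps 1 and 5 take $\widetilde O(s)$ bits, and the verifier draws $4s$ samples. These are the claimed costs.

**Claim 6.4.** *W.h.p. every opened block satisfies $\mathrm{cost}_I(z)\le\widehat{\mathrm{cost}}_I(z)+E$. With the honest prover, w.h.p. also $\widehat{\mathrm{cost}}_I(z)\le\mathrm{cost}_I(z)+E$.*

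*Proof.* Within a block, the $\pi(j)$ are independent and uniform. By the Chernoff bound, w.h.p. every block has $\sum_{j\in I}p_j\le2b/N'$ and repeats no element more than $\log^2N$ times.

The first sum on the right of (13) has mean $b\Phi/N'$ over $\pi$. The estimate of the last sum is unbiased over the fresh samples, which are drawn after the openings.

Each of these is a sum of independent terms of magnitude at most $\mathsf{pl}\cdot\Lambda t$. In each, the expected magnitudes add up to at most $\mathsf{pl}\cdot\Lambda b$. By Bernstein's inequality, except with probability $N^{-3}$, each deviates from its mean by at most
$$\mathsf{pl}\cdot\Lambda(\sqrt{bt}+t)=o(E),$$
where we used $b\ge t^3$. Take a union bound over the blocks and openings.

By Claim 6.3, replacing $\Phi$ by $\widehat\Phi$ adds an error of at most $2\Lambda b/t=o(E)$ in the relevant direction. ∎

Call a labeling $z$ of a block $I$ *faithful* if $\sum_{j\in I}\lambda\psi(p_j,z_j)\le b(\ln\lambda+2)$. Since $3E\le b$, Claim 6.2(1) shows that every labeling of cost at most $F\ln2+3E$ is faithful. The labeling that rounds each $p_j$ up is also faithful.

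**Claim 6.5.** *W.h.p. over $\pi$, the following holds. If $Y$ is faithful on every block and $Y'$ differs from $Y$ in at most $s$ labels, then $\Delta_{\rm SD}(D_{Y'},D)=o(1)$.*

*Proof.* Let $P_\pi(x)=P(x)\,|\pi^{-1}(x)|/\Lambda$. By pairwise independence, $\mathbb E\|P_\pi-P\|_1\le\Lambda^{-1/2}$. So w.h.p. $\|P_\pi-P\|_1=o(1)$.

Faithfulness gives
$$\Psi:=\Lambda^{-1}\sum_j\psi(p_j,Y_j)\le(\ln\lambda+2)/\Lambda=o(1).$$
Since $(\sqrt y-\sqrt p)^2\le\psi(p,y)$, we have $|y-p|\le\psi+2\sqrt{p\psi}$. Clipping at $\bar p$ only reduces this error. By Cauchy–Schwarz,
$$\|P_Y-P_\pi\|_1\le\Psi+2\sqrt{\Psi\|P_\pi\|_1}=o(1).$$
Finally, $\|P_{Y'}-P_Y\|_1\le s\bar p/\Lambda=o(1)$. Passing from $P_{Y'}$ to $D_{Y'}$ increases the error by at most a constant factor. ∎

### 6.4 Proof of Theorem 1.2

**Completeness.** Let $\widehat H$ be the average over $x\in[N']$ of the entropy of $W_{\widehat P(x)}$, in nats. The honest prover sends
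$$F=\max\{0,\lfloor(b\widehat H-E/4)/\ln2\rfloor\}.$$
For a block $I$, let $\widehat W_I$ be the product of the laws $W_{\widehat P(\pi(j))}$ over $j\in I$. Let
$$\mathcal T_I=\{z:\widehat W_I(z)\le2^{-F}N^{-5}\}.$$
The prover draws $Y_I$ from $\widehat W_I$ conditioned on $\mathcal T_I\cap h_1^{-1}(0)$. If $F=0$, it draws $Y_I$ without conditioning. We show that w.h.p. all its blocks have cost at most $F\ln2+E$.

First consider a single position, with true probability $p$, estimate $\hat p$, and label $y\sim W_{\hat p}$. We have $\mathbb E[1/W_{\hat p}(y)]=\lambda$. By Claim 6.2(2),
$$\mathbb E\frac{W_{\hat p}(y)}{W_p(y)}=\exp\big(\varphi(2\hat p-p)-2\varphi(\hat p)+\varphi(p)\big)\le\exp(2B\lambda\bar p\epsilon^2)\le e .$$
By Cauchy–Schwarz, each of the nonnegative variables $X=\ln(1/W_{\hat p}(y))$ and $X=\ln(1/W_p(y))$ satisfies $\mathbb Ee^{X/2}\le\sqrt{e\lambda}$. Both are therefore sub-exponential with parameter $O(\log N)$.

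Over a uniform element, the first has mean $\widehat H$. By Claim 6.2(3), the mean of the second exceeds $\widehat H$ by at most $2B\lambda\epsilon^2/N'\le1/t$.

Now apply Bernstein's inequality to a whole block, noting that $\mathsf{pl}\cdot\sqrt b+b/t=o(E)$. Except with probability $N^{-6}$ over $\pi$ and $z\sim\widehat W_I$,
$$\ln\big(1/\widehat W_I(z)\big)\ge b\widehat H-E/8\qquad\text{and}\qquad\mathrm{cost}_I(z)\le b\widehat H+E/4\le F\ln2+E .$$
Let $\mathcal B_I$ be the set of $z$ that violate either inequality. By Markov's inequality, w.h.p. over $\pi$ we have $\widehat W_I(\mathcal B_I)\le N^{-3}$ for all $I$. This settles the case $F=0$.

If $F>0$, every $z\notin\mathcal B_I$ lies in $\mathcal T_I$. Over the choice of $h_1$, the quantity $2^F\,\widehat W_I(\mathcal T_I\cap h_1^{-1}(0))$ then has mean at least $1/2$ and variance at most $N^{-5}$. So it is at least $1/4$, except with probability $16N^{-5}$.

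Also, $2^F\,\widehat W_I(\mathcal B_I\cap h_1^{-1}(0))$ has mean at most $N^{-3}$. Hence the prover fails to obtain $Y_I\notin\mathcal B_I$ with probability at most $16N^{-5}+4N^{-3}$. A union bound covers all blocks.

Thus w.h.p. $Y$ is faithful on every block. If $\Delta_{\rm SD}(D,\mathcal P)\le\varepsilon_c$, Claim 6.5 puts $Y$ in $\mathcal L$, so Steps 5 and 6 pass. By Claim 6.4, Step 7 passes as well.

**Soundness.** Suppose that $\Delta_{\rm SD}(D,\mathcal P)\ge\varepsilon_f$. For each block, define the list
$$\mathcal S_I=\{z:\ h_1(z)=0,\ \ \mathrm{cost}_I(z)\le F\ln2+3E\}.$$
Since $\sum_ze^{-\mathrm{cost}_I(z)}=1$, at most $2^Fe^{3E}$ labelings meet the cost bound. The integer $F$ is fixed before $h_1$ is drawn, so $\mathbb E|\mathcal S_I|\le e^{3E}$. Hence w.h.p. every list has at most $e^{4E}$ members. Then w.h.p. $h_2$ is injective on every list.

After Step 4, define $Y^*_I$ to be the member of $\mathcal S_I$ with the announced fingerprint. If there is none, define it by rounding each $p_j$ up. The labeling $Y^*$ is fixed before Step 5 and is faithful on every block. By Claim 6.5, no string within Hamming distance $s$ of it belongs to $\mathcal L$.

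By Claim 6.4, w.h.p. any opening that passes Steps 6 and 7 lies in $\mathcal S_I$, and so equals $Y^*_I$. The verifier therefore accepts only if both runs of Theorem 6.1 accept the fixed input $Y^*$, or an event of probability $o(1)$ occurs. The total probability is at most $1/4+o(1)<1/3$. ∎

## References

[BHO20] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[CG18] A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

[DK16] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[GR25] O. Goldreich and G. N. Rothblum. On doubly-sublinear interactive proofs for distributions. Manuscript, 2025.

[GS86] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

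[HR22] T. Herman and G. N. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022. ECCC TR22-052.

[HR23] T. Herman and G. N. Rothblum. Doubly-efficient interactive proofs for distribution properties. *FOCS*, 2023.

[HR24] T. Herman and G. N. Rothblum. Interactive proofs for general distribution properties. *FOCS*, 2024. ECCC TR24-094.

[HR25a] T. Herman and G. N. Rothblum. How to verify any (reasonable) distribution property: computationally sound argument systems for distributions. *ICLR*, 2025.

[HR25b] T. Herman and G. N. Rothblum. Proving natural distribution properties is harder than testing them. *FOCS*, 2025.

[JB12] A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.

[JY11] R. Jain and P. Yao. A parallel approximation algorithm for positive semidefinite programming. *FOCS*, 2011.

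[Kan11] D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.

[KM22] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

[KR15] Y. T. Kalai and R. D. Rothblum. Arguments of proximity. *CRYPTO*, 2015.

[MOO10] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RR20] G. N. Rothblum and R. D. Rothblum. Batch verification and proofs of proximity with polylog overhead. *TCC*, 2020.

[RVW13] G. N. Rothblum, S. Vadhan and A. Wigderson. Interactive proofs of proximity: delegating computation in sublinear time. *STOC*, 2013.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
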